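# Nonlinear Abstraction of Linear Systems Within a Logarithm of the Hankel Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a stable linear system can have nonlinear abstractions with far fewer states than any equally accurate linear one. Consider a system of order $n$ with $m$ inputs, Hankel singular values $\sigma_i$, and poles of damping ratio at least $\zeta$. For each $k<n$, we construct an abstraction with at most $k+22m+14$ states and $\mathcal L_2$-gain error $O(\sigma_{k+1}\log(2n/\zeta))$. It is globally Lipschitz, periodic in time, exponentially stable, and $(\gamma,\delta)$-similar to the system in both directions. No Lipschitz abstraction with $k$ states has error below $\sigma_{k+1}$, and with a fixed number of extra states neither $n$ nor $\zeta$ can be removed from the logarithm. For an RC network of order $n$, 36 nonlinear states reach an accuracy for which linear abstractions, even time-varying ones, need $\Omega(n/\log n)$ states. The results concern state dimension only, and we give no useful bound on the Lipschitz constants.

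## I. Introduction

Modular analysis and design of large systems rely on replacing components by abstractions, that is, by models with fewer states and a guaranteed relation to the original. Such relations have been developed in exact [2], approximate [3], and compositional [4] forms. The $(\gamma,\delta)$-similarity of Pirastehzad, van der Schaft, and Besselink [1] expresses the guarantee in the $\mathcal L_2$ norm. Its authors name abstraction and nonlinear systems as directions for further work. Together, these raise a basic question: how many states does an abstraction need if it is not required to be linear?

Linear abstraction is the subject of model reduction. With $k$ states, the error is at least $\sigma_{k+1}$, while balanced truncation and Hankel-norm approximation guarantee an error of the order of $\sum_{i>k}\sigma_i$ [5], [6]. These bounds can differ by a factor of order $n$, and for small $k$ no linear method closes the gap. Time-varying models [7] and convex relaxations [8] have also been studied, and finding the best time-invariant linear model was recently shown to be NP-hard [9].

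There are good reasons to expect no benefit from nonlinearity. Nonlinear controllers do not improve the optimal $\mathcal L_2$ performance of a linear plant [10]. Nonlinear model reduction is mainly aimed at solution sets that subspaces approximate poorly [11]. The states reachable with unit energy form an ellipsoid, for which continuous nonlinear encodings are no better than linear ones [12].

This paper shows that the expectation is false, and quantifies the benefit. Its contributions are as follows.

First, for every stable linear system we construct a Lipschitz, time-periodic abstraction with at most $k+22m+14$ states and error $O(\sigma_{k+1}\log(2n/\zeta))$. Here $m$ counts both inputs and disturbances.

Second, we show that, for any fixed number of extra states, the logarithmic dependence on both $n$ and $\zeta$ is necessary.

Third, we give a lower bound for all linear time-varying abstractions. Consider scalar systems with real poles and $\sigma_1\le1$, and any fixed number $k\ge36$ of states. The worst-case error is then $\Theta(n)$ for linear abstractions and $\Theta(\log n)$ for nonlinear ones. We know of no earlier separation of this kind.

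Continuity is what makes the problem difficult. A discontinuous system can store many numbers in the digits of one state, whereas a continuous one must pass through undecided states between stored values, as in the theory of metastability [13]. Our construction uses the undecided states to *guess future inputs*, and a wrong guess ends the indecision. This is reminiscent of prophecy variables [14], although our abstraction adds no non-determinism. Standard tools from model reduction and harmonic analysis are credited where they are used.

Section II states the problem, and Section III constructs the abstraction. Section IV gives lower bounds, Section V treats an electrical network, and Section VI concludes. Longer proofs are in the Appendix.

*Notation.* We write $|\cdot|$ for the Euclidean norm or the size of a set, and $\|\cdot\|$ for $\mathcal L_2$, $\ell_2$, and operator norms. A transfer matrix is identified with its input-output operator. The relation $a\lesssim b$ means that $a$ is at most an absolute constant times $b$.

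## II. Nonlinear Abstraction

Consider a minimal system of order $n\ge1$,
$$\boldsymbol\Sigma:\quad \dot x=Ax+Bw,\qquad y=Cx,\qquad x(0)=0,\tag{1}$$
where $A$ is Hurwitz and $w=\operatorname{col}(u,d)\in\mathbb R^m$ collects the input and the disturbance. Let $G$ be its transfer matrix, let $\sigma_1\ge\dots\ge\sigma_n>0$ be its Hankel singular values, and put
$$\zeta=\min_{\lambda\in\operatorname{spec}(A)}|\operatorname{Re}\lambda|/|\lambda|.$$
We use two standard facts [5], [6]. First, $\|G\|\le2\sum_i\sigma_i$. Second, the Hankel norm $\sigma_1$ is at most $\sup_\omega\|G(i\omega)-F(i\omega)\|$ for every proper antistable $F$.

**Definition 1.** An *abstraction of order $k$* is a system
$$\hat{\boldsymbol\Sigma}:\quad \dot{\hat x}=f(t,\hat x,w),\qquad \hat y=h(t,\hat x,w),\qquad \hat x(0)=0\in\mathbb R^k.\tag{2}$$
Here $f$ and $h$ are measurable in $t$, vanish at $(\hat x,w)=0$, and are globally Lipschitz in $(\hat x,w)$, uniformly on bounded time intervals. Its *error* is $\sup_{0\ne w\in\mathcal L_2}\|y-\hat y\|/\|w\|$. It is *linear* if $f$ and $h$ are linear in $(\hat x,w)$.

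The defining inequality of [1] makes sense for such systems. We write $\boldsymbol\Sigma_1\preccurlyeq_{\gamma,\delta}\boldsymbol\Sigma_2$ if there are $\varepsilon,\eta,\mu>0$ such that, for all $u_1,u_2,d_1\in\mathcal L_2$, some $d_2\in\mathcal L_2$ gives
$$\|y_1-y_2\|^2\le\gamma\|u_1-u_2\|^2+(\delta-\varepsilon)(\|u_1\|^2+\|u_2\|^2)+(\mu-\varepsilon)\|d_1\|^2-\eta\|d_2\|^2.$$

**Proposition 1.**

a) If $\hat{\boldsymbol\Sigma}$ has error $\rho$, then $\boldsymbol\Sigma\preccurlyeq_{\gamma,\delta}\hat{\boldsymbol\Sigma}$ and $\hat{\boldsymbol\Sigma}\preccurlyeq_{\gamma,\delta}\boldsymbol\Sigma$ whenever $\gamma\ge2\|G\|^2$ and $\delta>2\rho^2$.

b) Let $\boldsymbol\Sigma$ be deterministic, and let $\hat{\boldsymbol\Sigma}$ have a disturbance of any dimension. If $\hat{\boldsymbol\Sigma}\preccurlyeq_{\gamma,\delta}\boldsymbol\Sigma$, then setting that disturbance to zero gives an abstraction with error at most $\sqrt{2\delta}$.

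*Proof.* With the same $d$ in both systems,
$$\|y-\hat y\|^2\le2\|G\|^2\|u-\hat u\|^2+2\rho^2(\|\hat u\|^2+\|d\|^2).$$
This gives a) with $\varepsilon=\delta-2\rho^2$ and $\mu=\eta+\delta$. For b), take equal inputs and $d_1=0$. ∎

We therefore work with the error. The first bound applies the topological argument of [12].

**Proposition 2.** Every abstraction of order $k<n$ has error $\rho\ge\sigma_{k+1}$.

*Proof.* Take a $(k+1)$-dimensional space of inputs supported in $[0,T]$. The state $\hat x(T)$ depends continuously on the input. By the Borsuk–Ulam theorem, some unit vectors $w$ and $-w$ in this space give the same state, and hence the same $\hat y$ after time $T$. Thus $\|Gw\|_{[T,\infty)}\le\rho$. Optimize over the space and let $T\to\infty$. ∎

## III. Construction

We proceed in three steps. We first write $G$, up to a small error, as a linear system of order at most $k$ plus a sum of averages over separated time scales. We then build a one-dimensional memory that serves all these scales at once. Finally, we use it to approximate the sum of averages.

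For lengths $\tau_0>\dots>\tau_N$, let $E_j$ replace a signal by its average on each interval $[i\tau_j,(i+1)\tau_j)$. Put
$$L=10\log_2(2n/\zeta).$$
The following lemma is proved in the Appendix.

**Lemma 1.** Let $0\le k<n$. There are a stable strictly proper $G_k$ of order at most $k$, an integer $0\le N<n$, lengths with integer ratios $\tau_{j-1}/\tau_j\ge(4n^2)^{10}$, and real matrices $c_j$ such that
$$\|c_j\|\lesssim\sigma_{k+1}L,\qquad\Big\|G-G_k-\sum_{j=1}^Nc_jE_j\Big\|\lesssim\sigma_{k+1}L.$$

For the second step, fix integers $T=T_0>\dots>T_N=1$ with integer ratios $M_j=T_{j-1}/T_j$. A *block of level $j$* is a set
$$\{iT_j,\dots,(i+1)T_j-1\}\subset\{0,\dots,T-1\}.$$
Its left and right *ends* are $iT_j$ and $(i+1)T_j$. Its *children* are the blocks of level $j+1$ inside it. Suppose that a sample $v_j(t)\in[-1,1]$ is presented at the left end $t$ of every block of level $j\ge1$.

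**Lemma 2.** For every $\varepsilon>0$, there are a finite metric tree $\mathcal T$, a point $z_{-1}\in\mathcal T$, Lipschitz labels $\ell_j:\mathcal T\to[-2,2]$, and Lipschitz rules that determine $z_t\in\mathcal T$ from $z_{t-1}$ and the samples at time $t$, such that the following hold for all samples and all $1\le j\le N$.

a) The label $\ell_j(z_t)$ varies by at most $\varepsilon$ on each block of level $j$.

b) Each block of level $j-1$ has one *exceptional* child. On every earlier child, $\ell_j(z_t)$ is within $\varepsilon$ of the sample $v_j$ at the child's right end. On every later child, it is within $\varepsilon$ of the sample $v_j$ at the child's left end.

*Proof.* Put $\varepsilon'=\min\{\varepsilon/3,1/2\}$.

*The tree.* Let $\mathcal T_0$ be a segment. Given $\mathcal T_{j-1}$, subdivide its edges into closed segments, called *$j$-edges*. For $j\ge2$, make them so short that the previously defined function $g_{j-1}$ varies by at most $\varepsilon'$ on each. Attach a new closed pendant edge, called a *$j$-spur*, to every vertex. This gives $\mathcal T_j$.

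Color the vertices of $\mathcal T_j$ by $\pm2$, with different colors at adjacent vertices. Let $g_j$ interpolate the colors affinely. Set $\mathcal T=\mathcal T_N$. Write $z^j$ for the image of $z$ in $\mathcal T_j$ after collapsing the spurs of all higher levels, and put $\ell_j(z)=g_j(z^j)$.

*The rules.* Define $\Psi_j:\mathcal T_j\times[-1,1]\to\mathcal T_j$ as follows. If $z$ lies on a $j$-spur, then $\Psi_j(z,v)$ is the point of that spur with $g_j=v$. If $z$ lies on a $j$-edge, put $r=(g_j(z)-v)/\varepsilon'$.

- If $|r|\le1$, take the point of that edge with $g_j=2r$.
- If $1\le|r|\le2$, go to the spur at the endpoint colored $2\operatorname{sign}r$, and take the point with $g_j=(2-|r|)\,2\operatorname{sign}r+(|r|-1)v$.
- If $|r|\ge2$, take the point of that same spur with $g_j=v$.

At an endpoint of an edge, $|r|\ge2$ and $r$ has the sign of the endpoint's color. The rules therefore agree wherever they overlap, and $\Psi_j$ is Lipschitz.

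Fix any $z_{-1}$. At time $t$, let $j\ge1$ be the least level with $T_j\mid t$. Starting from $z_{t-1}^j$, apply $\Psi_j,\Psi_{j+1},\dots,\Psi_N$ with their samples. The result is $z_t$.

*Higher levels barely disturb lower ones.* The map $\Psi_i$ changes $z^{i-1}$ only if that point is interior to an $i$-edge, and then keeps it in that edge. For $j<i$, the image of an $i$-edge in $\mathcal T_j$ is either a point or a subsegment of a $(j+1)$-edge. Hence $\Psi_i$ never moves $z^j$ out of a $(j+1)$-edge that contains it.

Let $p$ be the output of $\Psi_j$ at the start of a block of level $j$. Throughout the block, $z_t^j$ stays in every $(j+1)$-edge containing $p$. If $j=N$, it equals $p$. This proves a) with $\varepsilon'$. It also shows that if $p$ is on a $j$-spur, then $z_t^j$ stays on that spur.

*The exceptional child.* Let $p_1,\dots,p_{M_j}$ be these outputs for the successive children of a block of level $j-1$. If $p_i$ is on a spur, so is $p_{i+1}$, and $g_j(p_{i+1})$ is the sample at the left end of child $i+1$. If $p_{i+1}$ is not on a spur, it was produced with $|r|<1$. In that case the label on child $i$ was within $2\varepsilon'$ of the sample at its right end.

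If no $p_i$ is on a spur, declare the last child exceptional. Otherwise, let $p_i$ be the first one on a spur. If $i=1$, choose child 1. If $i>1$, consider the value $r$ that produced $p_i$. For $|r|\le2$, the label on child $i-1$ was correct within $3\varepsilon'$, and we choose child $i$. For $|r|>2$, the point $p_i$ records its sample exactly, and we choose child $i-1$. ∎

**Remark 1.** On an edge, the label is a guess of the next sample, and the state remains there only while its guesses are right. After a failure it moves to a spur, where it records past samples. This does not contradict Proposition 2, since the memory need not retain the past at all levels simultaneously.

For the third step, a *machine of dimension $D$* is a recursion
$$\xi_{t+1}=F_t(\xi_t,a_t),\qquad \hat y_t=H_t(\xi_t),\qquad\xi_0=0\in\mathbb R^D,$$
where $0\le t<T$, $a_t\in\mathbb R^m$, and $F_t,H_t$ are globally Lipschitz and vanish at zero. On sequences, $E_j$ denotes averaging over blocks of level $j$. Let
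$$\mathcal A=\sum_{j=1}^Nc_jE_j,\qquad\|c_j\|\le1,\qquad M_j\ge(4mN)^{10}.\tag{3}$$
The next three lemmas are proved in the Appendix.

**Lemma 3.** Under (3), some machine of dimension $5m+3$ satisfies $\|\hat y-\mathcal Aa\|\lesssim1$ whenever $\|a\|\le1$.

**Lemma 4.** Under (3), some machine of dimension $10m+7$ satisfies $\|\hat y-\mathcal Aa\|\lesssim\|a\|$ for all $a$.

**Lemma 5.** Let a machine of dimension $D$ be restarted every $T$ steps and driven by $a_t=\int_t^{t+1}w$. Let $\tilde y$ equal its output $\hat y_t$ on $[t+\frac12,t+\frac32)$, and zero on $[0,\frac12)$. For every $\varepsilon>0$, there is a $T$-periodic system (2) of order $2D+2m$ whose output is within $\varepsilon\|w\|$ of $\tilde y$ for all $w\in\mathcal L_2$. It is globally exponentially stable for $w=0$.

We can now prove the main result.

**Theorem 1.** There is an absolute constant $C_0$ with the following property. For every system (1) and every $0\le k<n$, there is an abstraction of order at most $k+22m+14$ with error at most
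$$\rho=C_0\,\sigma_{k+1}\log(2n/\zeta).$$
It is periodic in $t$ and globally exponentially stable for $w=0$. It is $(\gamma,\delta)$-similar to $\boldsymbol\Sigma$ in both directions for $\gamma\ge2\|G\|^2$ and $\delta>2\rho^2$.

*Proof.* Projecting $w$ onto the row space of $B$, we may assume $m\le n$. Apply Lemma 1. If $N=0$, take $G_k$.

Otherwise, rescale time so that $\tau_N=1$, and set $T_j=\tau_j$. After dividing the $c_j$ by a constant multiple of $\sigma_{k+1}L$, condition (3) holds. Apply Lemma 4 on each period and sum the squared errors. Lemma 5 then gives a system of order $22m+14$ that approximates $\sum_jc_jE_j$, delayed by $\frac12$, with error $\lesssim\sigma_{k+1}L$.

Since $E_jw$ is a step function,
$$\|E_jw-(E_jw)(\cdot-s)\|^2\le4(|s|/\tau_j)\|w\|^2.\tag{4}$$
The $\tau_j$ are geometrically separated, so the delay also contributes an error $\lesssim\sigma_{k+1}L$. Connect this system in parallel with $G_k$ and use Proposition 1. ∎

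**Remark 2.** Theorem 1 bounds neither the Lipschitz constants nor the description length of the abstraction, and both are very large in this construction. Time is not counted as a state, either here or in the lower bounds below.

## IV. Lower Bounds

In this section, $\boldsymbol\Sigma$ is deterministic and scalar. By Proposition 1b), the bounds also constrain non-deterministic abstractions. We first show that time variation cannot replace nonlinearity.

**Proposition 3.** If a linear abstraction of order $k$ has error $\rho<\infty$, then
$$|G(0)|\le2\rho+3k(\sigma_1+\rho).$$

*Proof.* Let $J$ be its input-output operator. The part $J_t$ that maps inputs before $t$ to outputs after $t$ has rank at most $k$ and norm at most $\sigma_1+\rho$.

Put $e_{t,\tau}=\tau^{-1/2}1_{[t,t+\tau]}$. Fix a translation-invariant generalized limit $\operatorname{Lim}$ as $t\to\infty$, and let $\phi_J(\tau)=\operatorname{Lim}\langle e_{t,\tau},Je_{t,\tau}\rangle$. By causality,
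$$\phi_J(2\tau)-\phi_J(\tau)=\tfrac12\operatorname{Lim}\langle e_{t,\tau},J_te_{t-\tau,\tau}\rangle.$$
For $\tau=2^j$, each of the two families on the right has Gram matrix $(2^{-|i-j|/2})$, whose norm is less than 6. Thus any finite sum of these inner products is at most 6 times the nuclear norm of $J_t$ in absolute value. Consequently,
$$|\phi_J(2^j)-\phi_J(2^{-j})|\le3k(\sigma_1+\rho).$$
Finally, $|\phi_J-\phi_G|\le\rho$, while $\phi_G(2^j)\to G(0)$ and $\phi_G(2^{-j})\to0$. ∎

**Remark 3.** The same bound holds if $f$ and $h$ are differentiable at $(\hat x,w)=0$ for each $t$. By Gronwall's inequality and dominated convergence, $\lambda^{-1}\hat y(\lambda w)$ converges on bounded intervals, as $\lambda\downarrow0$, to the output of the linearization. The linearization therefore has no larger error.

For nonlinear abstractions, we splice inputs. Given unit vectors $w_1,\dots,w_K\in\mathcal L_2[0,1]$ and signs $\epsilon\in\{\pm1\}^K$, let $u_\epsilon$ be the concatenation of the $\epsilon_iw_i$, followed by zero. Let $Q(\epsilon)$ be $\langle u_\epsilon,Gu_\epsilon\rangle$ minus its mean over all $\epsilon$.

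**Lemma 6.** Suppose an abstraction has error $\rho$, and its states at times $1,\dots,K-1$ under $u_\epsilon$ do not depend on $\epsilon$. Then $|Q(\epsilon)|\le2\rho K$ for all $\epsilon$.

*Proof.* The output on the $i$th interval depends only on $\epsilon_i$. Thus $\langle u_\epsilon,\hat y\rangle$ is a sum of functions of single signs, and its mean over $\{\epsilon,-\epsilon\}$ equals its mean over all signs. It differs by at most $\rho K$ from $\langle u_\epsilon,Gu_\epsilon\rangle$, which is even in $\epsilon$. ∎

**Theorem 2.** Let $k\ge1$ and $q=k+1$.

a) For every integer $K\ge2$, there is a system with $n\le4k^2K^5$, $\zeta=1$, and $\sigma_1\le4$, for which every abstraction of order $k$ has error at least $(\ln K-3)/2$.

b) For every integer $N\ge1$, there is a system with $n=2qN$, $\zeta\ge4^{-N}/(7q)$, and $\sigma_1\le5q$, for which every abstraction of order $k$ has error at least $N/(11q^2)-q$.

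*Proof.* a) Put $r=4k^2K^4$ and
$$\Phi(z)=\sum_{l=1}^K\frac{z^l}l,\qquad b(s)=\Big(\frac{2r-s}{2r+s}\Big)^r,\qquad G=\Phi(b)-\Phi(b(\infty)).$$
The function $\Phi(1/b)$ is antistable, and $|\sum_{l\le K}\sin(l\vartheta)/l|\le2$ for all $\vartheta$. Hence $\sigma_1\le4$.

Take all $w_i$ equal to a unit vector $w$ in the span of $\sin(\pi\nu t)$, $1\le\nu\le kK$. By Borsuk–Ulam, we can choose $w$ so that the all-plus and all-minus inputs give the same states at times $1,\dots,K-1$. Induction over the intervals then gives the hypothesis of Lemma 6.

We have $\|\dot u_\epsilon\|\le\pi kK\|u_\epsilon\|$ and
$$|b(i\omega)-e^{-i\omega}|\le\min\{2,\omega^2/(8r)\}\le|\omega|/(2\sqrt r).$$
Since $\Phi$ is $K$-Lipschitz on the unit disk, $\|(\Phi(b)-\Phi(e^{-s}))u_\epsilon\|\le\|u_\epsilon\|$. A constant feedthrough does not affect $Q$. Therefore
$$Q(1,\dots,1)\ge\sum_{l=1}^{K-1}\frac{K-l}l-2K\ge K(\ln K-3),$$
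and Lemma 6 applies.

b) Take the impulse response
$$g(t)=2g_0(t)\sum_{\nu=1}^q\cos(2\pi\nu t),\qquad g_0(t)=\sum_{j=1}^N4^{-j}e^{-4^{-j}t}.$$
The Hankel norm of $g_0$ is the norm of the matrix $(2^{i+j}/(4^i+4^j))$, which is at most $5/2$ by row sums. Modulation preserves Hankel norms, so $\sigma_1\le5q$.

Identify the span of $\sqrt2\cos(2\pi\nu t)$, $1\le\nu\le q$, with $\mathbb R^q$. Let $K=4^N$. By Borsuk–Ulam, choose unit vectors $w_i$ in this span successively, so that $\pm w_i$ lead to the same next state. Freezing $g_0$ on each pair of intervals and using $g_0(0)\le1/3$ gives
$$Q(\epsilon)\ge\sum_{i>i'}g_0(i-i')\epsilon_i\epsilon_{i'}\langle w_i,w_{i'}\rangle-\tfrac43qK.$$

Some coordinate $\nu$ has $\sum_i|w_{i\nu}|\ge K/q$. Choose $\epsilon_i$ with $\epsilon_iw_{i\nu}\ge0$, and consider the same sum over all pairs $i,i'$. The kernel $g_0(|i-i'|)$ is positive semidefinite, so the other coordinates contribute nonnegatively. For the $j$th exponential, keep only pairs in the same group of $4^j$ consecutive indices. By Cauchy–Schwarz, coordinate $\nu$ then contributes at least $K/(eq^2)$. Thus
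$$Q(\epsilon)\ge K\Big(\frac N{2eq^2}-\frac16-\frac{4q}3\Big),$$
and Lemma 6 completes the proof. ∎

For fixed $k$, part a) shows that $\log n$ is needed in Theorem 1 even when all poles are real. In part b), the error grows like $\log(1/\zeta)$, while $\log n$ grows only like $\log\log(1/\zeta)$.

## V. Illustrative Example

Connect $n$ parallel RC cells in series, with resistances $1\,\Omega$ and capacitances $4^{-j}\,\mathrm F$. The impedance is
$$G(s)=\sum_{j=1}^n\frac{4^j}{s+4^j}.$$
Here $G(0)=n$ and $\zeta=1$. As in the proof of Theorem 2b), $\sigma_1\le5/2$.

Theorem 1 with $k=0$ gives an abstraction with at most 36 states that is $(\gamma,\delta)$-similar to the network in both directions, with $\delta=O(\log^2n)$. By Propositions 1b) and 3, a linear abstraction achieving the same $\delta$, for any $\gamma$, has order at least
$$\frac{n-2\sqrt{2\delta}}{3\sqrt{2\delta}+15/2}=\Omega\Big(\frac n{\log n}\Big).$$
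This also determines the worst-case behavior.

**Corollary 1.** Fix $k\ge36$. Among deterministic scalar systems (1) of order at most $n$ with real poles and $\sigma_1\le1$, the worst-case optimal error of order $k$ is $\Theta(n)$ for linear abstractions and $\Theta(\log n)$ for general abstractions, as $n\to\infty$.

*Proof.* The upper bounds follow from $\|G\|\le2n$ and Theorem 1. The lower bounds follow, after scaling, from Proposition 3 for this network and from Theorem 2a). ∎

## VI. Conclusion

With $O(m)$ additional states, Lipschitz time-periodic abstractions of stable linear systems come within a factor $O(\log(2n/\zeta))$ of the Hankel bound. Both parts of the logarithm are necessary, and linear abstractions can lose a factor of order $n$. Restricting $(\gamma,\delta)$-similarity to linear systems can therefore cost an unbounded factor in the number of states.

It remains open whether the abstraction can be both time-invariant and asymptotically stable, and how much of the saving survives a prescribed Lipschitz constant.

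## Appendix

### A. Proof of Lemma 1

*Step 1: a slowly varying remainder.* Choose $\alpha\in[\sigma_{k+1},2\sigma_{k+1}]$ at distance at least $\sigma_{k+1}/(4n)$ from every $\sigma_i$. Then $\sigma_i/|\sigma_i-\alpha|\le9n$.

Pad $G$ with zeros to make it square. Take a balanced realization with Gramian $\Lambda=\operatorname{diag}(\sigma_i)$, and put $\Gamma=\Lambda^2-\alpha^2I$. Glover's all-pass dilation [5] is the system $\hat G$ with
$$\hat A=\Gamma^{-1}(\alpha^2A^T+\Lambda A\Lambda-\alpha C^TB^T),\qquad\hat B=\Gamma^{-1}(\Lambda B+\alpha C^T),$$
$$\hat C=C\Lambda+\alpha B^T,\qquad\hat D=-\alpha I.$$
Let $(A_e,B_e,C_e,\alpha I)$ be the parallel realization of $W=G-\hat G$. Substitution gives
$$A_e^TQ_e+Q_eA_e+C_e^TC_e=0,\qquad \alpha C_e+B_e^TQ_e=0,\qquad Q_e=\begin{bmatrix}\Lambda&-\Gamma\\-\Gamma&\Lambda\Gamma\end{bmatrix}.\tag{5}$$

An eigenvector of $\hat A$ with imaginary eigenvalue would lie in $\ker\hat C$. The off-diagonal block of (5) would then give an imaginary eigenvalue of $A$, which is impossible. By the inertia theorem, $\hat A$ has as many stable eigenvalues as $\Gamma$ has positive ones, namely at most $k$. Also, (5) gives $W^*W=\alpha^2I$ on the imaginary axis.

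For a unit vector $v$ and $\omega\neq0$, put
$$\xi=\operatorname{col}(x,\hat x)=(i\omega I-A_e)^{-1}B_ev,\qquad e=W(i\omega)v.$$
By (5), $Q_e\xi=(-i\omega I-A_e^T)^{-1}C_e^Te$. Hence $v^*W^*W'v=-\xi^*Q_e\xi$, so $W^*W'$ is Hermitian. Moreover,
$$\Gamma\hat x=\Lambda x-\alpha p,\qquad p=(-i\omega I-A^T)^{-1}C^Te/\alpha.$$
Eliminating $\hat x$ yields
$$|\xi^*Q_e\xi|=\alpha^2\bigg|\sum_i\frac{\sigma_i|x_i|^2-2\alpha\operatorname{Re}(\bar x_ip_i)+\sigma_i|p_i|^2}{\sigma_i^2-\alpha^2}\bigg|\le9n\alpha^2(x^*\Lambda^{-1}x+p^*\Lambda^{-1}p).$$
By the Lyapunov equations, each of the last two quadratic forms is at most $2\operatorname{Re}\operatorname{tr}(i\omega I-A)^{-1}$. This is at most $2n/(\zeta|\omega|)$, since $|i\omega-\lambda|\ge\zeta|\omega|$ for every pole $\lambda$. Thus
$$\|\omega W'(i\omega)\|\le36n^2\alpha/\zeta.$$

Remove the padding. Let $G_k$ be the strictly proper stable part of $\hat G$, and put $X=G-G_k$. Then $X$ has order at most $2n$ and Hankel norm at most $\alpha$. The function $sX'(s)$ is the strictly proper stable part of $sW'(s)$ and has order at most $4n$. Normalize $\alpha=1$. The two facts in Section II give
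$$\|sX'(s)\|\le288n^3/\zeta\qquad(\operatorname{Re}s\ge0).\tag{6}$$

*Step 2: a staircase in frequency.* If $g$ is the impulse response of $X$, then
$$X'(s)=-\int_0^\infty\!\!\int_0^\infty e^{-s(t+\tau)}g(t+\tau)\,dt\,d\tau.$$
The Hankel norm bound gives the first inequality below. The Schmidt expansion gives the second, because the Laplace transform has norm $\sqrt\pi$ on $\mathcal L_2(0,\infty)$:
$$\|X'(s)\|\le\frac1{2\operatorname{Re}s},\qquad\int_0^\infty\|X'(s)\|\,ds\le2\pi n.\tag{7}$$
Integrating the smaller of the pointwise bounds (6) and (7) along a circular arc gives $\|X(i\omega)-X(|\omega|)\|\lesssim L$.

The function $\phi(r)=X(2^r)$ is $\frac12$-Lipschitz, has variation at most $2\pi n$, and vanishes at $+\infty$. Descend through the integers from $+\infty$. Select an integer whenever $\phi$ there differs by at least $L$ from its last selected value, initially zero. This selects fewer than $n$ integers. If there are none, then $\|X\|\lesssim L$ and we take $N=0$.

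Otherwise, call them $r_0<\dots<r_N$. Their gaps are at least $2L$. Put
$$\tau_j=2^{-r_j},\qquad c_j=\phi(r_j)-\phi(r_{j+1}),\qquad r_{N+1}=+\infty.$$
Then $\|c_j\|\le L+1$, the ratios of the $\tau_j$ are as required, and
$$\Big\|X-\sum_{j=0}^Nc_j\Pi_j\Big\|\lesssim L,$$
where $\Pi_j$ is the projection of $\mathcal L_2(\mathbb R)$ onto frequencies $|\omega|\le1/\tau_j$.

*Step 3: from frequency cutoffs to averages.* This comparison is of a standard type; cf. [15]. For $i<j$,
$$(\Pi_i-E_i)(\Pi_j-E_j)=\Pi_i(I-E_j)+E_i(I-\Pi_j).$$
The first term has norm at most $\tau_j/\tau_i$, by Poincaré's inequality. The second has norm $\lesssim(\tau_j/\tau_i)^{1/2}$, by averaging (4) for $E_i$ over $s\in[0,2\tau_j]$ and using Plancherel's theorem. The Cotlar–Stein lemma now gives $\|\sum_jc_j(\Pi_j-E_j)\|\lesssim L$. Dropping $c_0E_0$ costs at most $L+1$. ∎

### B. Proof of Lemma 3

Let $\mathcal Ma(t)$ be the largest average of $|a|$ over an interval containing $t$. Call a family $\mathcal F$ of blocks *sparse* if its members have disjoint subsets $I'\subset I$ with $|I'|\ge|I|/2$. We use the standard estimate (cf. [16])
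$$\Big\|\sum_{I\in\mathcal F}(\min_I\mathcal Ma)1_I\Big\|\lesssim\|a\|.\tag{8}$$
Indeed, the pairing of this sum with any $g\ge0$ is at most $2\langle\mathcal Ma,\mathcal Mg\rangle$, and the Hardy–Littlewood maximal inequality applies.

*Step 1: the machine.* Put $\theta^2=1/(mN^3)$ and $\varepsilon=1/(3mNT)$. The machine stores
$$U(t)=\sum_{s<t}a_s,\qquad S(t)=\sum_{s<t}|a_s|^2.$$
It also runs $2m+1$ copies of Lemma 2, each rescaled to the bounded range of its samples and with tolerance $\varepsilon$.

- One copy per coordinate receives the samples $U(t)$ at all levels. Call the vectors of labels $\tilde U_j(t)$.
- One copy per coordinate receives $(\tilde U_j(t)-\tilde U_j(t-1))/T_j$ at level $j$. Call the vectors of labels $b_j(t)$.
- One copy receives $S(t)$ at all levels. Call its labels $\tilde S_j(t)$, and put $\tilde S_0=0$.

Let $\operatorname{sat}(b,R)$ be the projection of $b$ onto the ball of radius $R$. Define
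$$D_j(t)=\min_{0\le i\le j}|S(t)-\tilde S_i(t)|,\qquad R_j(t)=\theta\sqrt{\frac{D_{j-1}(t)+\varepsilon}{T_j}},$$
$$\hat y_t=\sum_{j=1}^Nc_j\operatorname{sat}(b_j(t),R_j(t)).$$

A finite tree has a bi-Lipschitz embedding in the plane, so the dimension is $5m+3$. The maps are Lipschitz on the sets reached when $\|a\|\le1$, and they extend globally by Kirszbraun's theorem. Subtracting the zero-input state and output trajectories makes them vanish at zero and at most doubles the error bound. It remains to bound the error of the displayed output for a fixed $a$ with $\|a\|\le1$.

*Step 2: the labels are shifted averages.* Fix a block $P$ of level $j-1$, and let $\bar a_1,\dots,\bar a_{M_j}$ be the averages on its children. For one coordinate, let $i_U$ and $i_b$ be the exceptional children of its two memories. Suppose $i\notin\{1,M_j,i_b\}$ and $|i-i_U|>1$. Two applications of Lemma 2b) show that, on child $i$, this coordinate of $b_j$ is within $3\varepsilon$ of that of $\bar a_{i+s}$, where
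$$s=1_{i<i_U}-1_{i>i_b}.$$
Call a child *irregular* if it is excluded for some coordinate. There are at most $6m$ such children. Let $\beta_j$ equal these shifted averages on regular children, and $\bar a_i$ on irregular ones.

Put $a^{(j)}=(E_j-E_{j-1})a$ and $\Delta_j=\beta_j-E_ja$. Subtracting the mean of $a$ on $P$ does not change the difference $\Delta_j$. In each coordinate, each average is used at most three times. Hence $\|\Delta_j\|\le3\|a^{(j)}\|$.

The shifts are constant on each of the at most $6m$ runs of regular children, so the sum of $\Delta_j$ over a run telescopes. This gives
$$\|E_{j-1}\Delta_j\|\le12mM_j^{-1/2}\|a^{(j)}\|.$$
The sequences $c_j(\Delta_j-E_{j-1}\Delta_j)$ are mutually orthogonal, as are the $a^{(j)}$. By (3),
$$\Big\|\sum_jc_j\beta_j-\mathcal Aa\Big\|\lesssim1.\tag{9}$$

Call a regular child *clipped* if $|\beta_j|>R_j(t)$ somewhere on it. Then
$$|\operatorname{sat}(b_j,R_j)-\beta_j|\le3\varepsilon\sqrt m+R_j1_{\text{irregular}}+|\beta_j|1_{\text{irregular or clipped}}.\tag{10}$$
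Summed over $j$, the first term has norm at most 1. We bound the other two terms in turn.

*Step 3: wrong labels are cheap.* Let $e(P)=\sum_{t\in P}|a_t|^2$. Let $V_j$ be the sum of $\max_PD_j$ over the blocks $P$ of level $j$.

If $P$ is not exceptional for the memory of $S$, then $\max_PD_j\le e(P)+\varepsilon$. If it is exceptional, then $\max_PD_j$ is at most the maximum of $D_{j-1}$ on its parent. Each parent has only *one* exceptional child, so $V_j\le2+V_{j-1}$. Since $V_0\le1$, we get $V_j\le2j+1$. Therefore
$$\|R_j1_{\text{irregular}}\|^2\le6m\theta^2(V_{j-1}+1)\le12/N^2.$$
Summed over $j$, the second term of (10) has norm at most 4.

*Step 4: clipping is rare.* Fix $P$ of level $j-1$ and write $M=M_j$. For a child $I$, let $e^*(I)$ be the energy of $a$ on $I$ and its immediate neighbors in $P$. On $I$, we have $T_j|\beta_j|^2\le e^*(I)$.

Call $I$ *light* if $e^*(I)\le e(P)/(MN^2)$. Light blocks contribute norm at most $1/N$ per level, and so at most 1 in total.

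Let $\mu_i$ be the value of $\tilde S_i$ at the start of $P$. If $I$ is clipped, Lemma 2a) gives $i<j$ and $t\in I$ with
$$|S(t)-\mu_i|<e^*(I)/\theta^2.$$
Fix $i$ and a range $\lambda<e^*(I)\le2\lambda$. The interval swept by $S$ over $I$ and its neighbors has length greater than $\lambda$ and lies within $4\lambda/\theta^2$ of $\mu_i$. These intervals overlap at most threefold almost everywhere, so there are at most $24/\theta^2$ of them.

Summing over $i$ and over dyadic ranges, the number of children that are irregular, or clipped and not light, is at most
$$6m+24mN^4\big(1+\log_2(MN^2)\big)\le90mN^4\sqrt M\le\frac M{2N}.$$
Both inequalities follow from (3).

At each level, these blocks therefore cover at most a fraction $1/(2N)$ of every parent. Removing from each such block its descendants in the same family shows that the family is sparse. Since $|\beta_j|\le3\min_I\mathcal Ma$ on $I$, estimate (8) bounds the last term of (10). Together with (9), this proves the lemma. ∎

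### C. Proof of Lemma 4

Let $(F_t,H_t)$ be the machine of Lemma 3. By projecting onto large balls, we may assume that these maps are bounded. Choose Lipschitz functions with values in $[0,1]$ as follows.

- $\varphi$ is supported in $[\frac1{32},1]$, and $\sum_{\nu\in\mathbb Z}\varphi(16^{-\nu}r)=1$ for $r>0$.
- $\chi$ equals 1 on $[\frac1{32},1]$ and is supported in $[\frac1{64},2]$.
- $\psi$ equals 1 on $[\frac1{32},2]$ and is supported in $[\frac1{64},4]$.

Write $\varphi_\nu(r)=\varphi(16^{-\nu}r)$, and similarly for $\chi$ and $\psi$. Put $r_0=0$ and
$$r_{t+1}=(r_t^2+|a_t|^2)^{1/2},\qquad a^\nu_t=\varphi_\nu(r_{t+1})a_t.$$
Then $a=\sum_\nu a^\nu$ and $\|a^\nu\|\le16^\nu$. Moreover, $a^\nu=0$ unless $16^\nu<32\|a\|$.

Let $\xi^\nu$ and $y^\nu$ be $16^\nu$ times the state and output of the machine on input $16^{-\nu}a^\nu$. Then $\|y^\nu-\mathcal Aa^\nu\|\lesssim16^\nu$. We will generate the output
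$$\hat y_t=\sum_\nu\chi_\nu(r_t)y^\nu_t.\tag{11}$$

*Error.* We have $\chi_\nu(r_t)y_t^\nu=y_t^\nu$ until the first time $t^*$ with $r_{t^*}>16^\nu$. From then on $a^\nu=0$, so only blocks containing $t^*$ contribute to $\mathcal Aa^\nu$. They form a sparse family. By (8), the tails of both $\mathcal Aa^\nu$ and $y^\nu$ have norm $\lesssim16^\nu$. Summing over $16^\nu<32\|a\|$ gives $\|\hat y-\mathcal Aa\|\lesssim\|a\|$.

*Realization.* Besides $r$, use one register $z\in\mathbb R^{5m+3}$ for each parity of $\nu$. Update it by
$$z_{t+1}=\sum_{\nu\text{ of that parity}}16^\nu\psi_\nu(r_{t+1})\,F_t\big(16^{-\nu}\psi_\nu(r_t)z_t,\;16^{-\nu}a_t^\nu\big).$$
For a fixed parity, at most one $\psi_\nu(r)$ is nonzero. Also, $\xi_t^\nu=0$ while $16^{-\nu}r_t\le1/32$. Induction therefore gives $\psi_\nu(r_t)z_t=\xi_t^\nu$ whenever $16^{-\nu}r_t\le2$. Hence (11) equals
$$\sum_\nu16^\nu\chi_\nu(r_t)H_t\big(16^{-\nu}\psi_\nu(r_t)z_t\big),$$
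where each term uses the register of its parity.

Since the $F_t$ are bounded, the registers stay in a cone $|z|\le\kappa r$. On this cone, the terms with $\nu=0$ are Lipschitz in $(r,z,a)$. All other terms are rescalings of them and have the same Lipschitz constants. At most two terms of each sum are nonzero at any point, so the sums are Lipschitz. Extend them by Kirszbraun's theorem. The dimension is $2(5m+3)+1$. ∎

### D. Proof of Lemma 5

We use a two-register simulation of a recursion by a differential equation, as in [17]. Read the indices of $F,H$ modulo $T$, and replace $F_{T-1}$ by zero. Take registers $p,q\in\mathbb R^D$ and two integrators in $\mathbb R^m$.

During $[t,t+1)$, with $t$ an integer, the integrator with the parity of $t$ has derivative $w$. Denote the other integrator by $v$. For a large constant $K$, set
$$\begin{array}{lllll}
\text{on }[t,t+\frac12):&\dot q=K(F_{t-1}(p,v)-q),&\dot p=0,&\dot v=0,&\hat y=H_{t-1}(p),\\[2pt]
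\text{on }[t+\frac12,t+1):&\dot q=0,&\dot p=K(q-p),&\dot v=-Kv,&\hat y=H_t(q).
\end{array}$$

Let $s_t$ be the full state at integer times, and put $\lambda=e^{-K/2}$. Solving the two phases gives
$$s_{t+1}=\Phi_t(s_t,a_t)+e_t,\qquad|e_t|\le\kappa\lambda(|s_t|+|a_t|).$$
Here $\Phi_t$ is the Lipschitz map that copies and resets exactly, and $\kappa$ denotes constants independent of $K$.

The unperturbed trajectory $s^\circ$ produces $\tilde y$. Because of the resets, the result of $T+2$ consecutive unperturbed steps does not depend on the initial state. Therefore
$$\|s^\circ\|\le\kappa\|a\|,\qquad|s_t-s_t^\circ|\le\kappa\sum_{i=1}^{T+2}|e_{t-i}|.$$
For small $\lambda$, this gives $\|s-s^\circ\|\le\kappa\lambda\|a\|$, first on finite horizons and then on the infinite horizon. On each phase, the output is a Lipschitz function of $s_t$ or $s_{t+1}$. Since $\|a\|\le\|w\|$, the error bound follows for large $K$.

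For $w=0$ and any initial state, the same argument gives $|s_t|\le\kappa\lambda\sum_{i=1}^{T+2}|s_{t-i}|$ after $T+2$ steps. This implies global exponential stability for large $K$. ∎

## References

[1] A. Pirastehzad, A. van der Schaft, and B. Besselink, "Comparison of non-deterministic linear systems by (γ,δ)-similarity," arXiv:2303.11015, 2023.

[2] G. J. Pappas, G. Lafferriere, and S. Sastry, "Hierarchically consistent control systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[3] A. Girard and G. J. Pappas, "Approximation metrics for discrete and continuous systems," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[4] M. Rungger and M. Zamani, "Compositional construction of approximate abstractions of interconnected control systems," arXiv:1507.05014, 2015.

[5] K. Glover, "All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds," *Int. J. Control*, vol. 39, 1984.

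[6] D. F. Enns, "Model reduction with balanced realizations: An error bound and a frequency weighted generalization," *Proc. IEEE Conf. Decision and Control*, 1984.

[7] H. Sandberg and A. Rantzer, "Balanced truncation of linear time-varying systems," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[8] A. Megretski, "H-infinity model reduction with guaranteed suboptimality bound," *Proc. American Control Conf.*, 2006.

[9] "Scalar $H_\infty$ rational approximation is NP-hard," arXiv:2612.46146.

[10] P. P. Khargonekar and K. Poolla, "Uniformly optimal control of linear time-invariant plants: Nonlinear time-varying controllers," *Syst. Control Lett.*, vol. 6, 1986.

[11] J. S. Hesthaven, B. Peherstorfer, and B. Unger, "Nonlinear model reduction for transport-dominated problems," arXiv:2602.01397, 2026.

[12] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, 1989.

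[13] L. R. Marino, "General theory of metastable operation," *IEEE Trans. Comput.*, vol. C-30, 1981.

[14] M. Abadi and L. Lamport, "The existence of refinement mappings," *Theoret. Comput. Sci.*, vol. 82, 1991.

[15] R. L. Jones, R. Kaufman, J. M. Rosenblatt, and M. Wierdl, "Oscillation in ergodic theory," *Ergodic Theory Dynam. Systems*, vol. 18, 1998.

[16] D. Cruz-Uribe, J. M. Martell, and C. Pérez, "Sharp weighted estimates for classical operators," *Adv. Math.*, vol. 229, 2012.

[17] M. S. Branicky, "Universal computation and other capabilities of hybrid and continuous dynamical systems," *Theoret. Comput. Sci.*, vol. 138, 1995.
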